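# Binomial comparisons and confidence intervals for U-statistics with bounded nonnegative positive definite kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among averages of $n$ IID variables in $[0,1]$ with a given mean, the binomial proportion is the most dispersed. For U-statistics of order $m$, the usual substitute for this fact splits the sample into $\lfloor n/m\rfloor$ blocks, and the resulting confidence intervals (CIs) cannot resolve a parameter $\theta$ below $m/n$. We prove exact comparisons for positive definite kernels with values in $[0,1]$. The extremal statistic counts the $m$-subsets of the heads in $n$ tosses of a coin with bias $\theta^{1/m}$. At order two, it has the largest moment generating function on the whole real line. At every order, it has the largest positive integer moments. Among hierarchical kernels of any order, a subclass that includes collision counts, it is largest in the convex order. For order two we obtain CIs with length of order $U_n^{3/4}n^{-1/2}+n^{-2}$ at a fixed level. For collision counts, our upper confidence limit is optimal among monotone limits, up to rounding and a factor $e$ in the error probability.

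## 1 Introduction

Consider independent and identically distributed (IID) observations $X_1,\dots,X_n$ with law $F$ on a Borel set $\mathbb X\subseteq\mathbb R^d$. Fix a symmetric measurable kernel $h:\mathbb X^m\to[0,1]$, where $2\le m\le n$, and write
$$\theta=\mathbb Eh(X_1,\dots,X_m),\qquad T_n=\sum_{|S|=m}h(X_S),\qquad U_n=\binom nm^{-1}T_n .$$
The sum runs over subsets of $\{1,\dots,n\}$, and $U_n$ is the U-statistic of Hoeffding (1948). We write $Y\preceq Z$ for the convex order, meaning that $\mathbb E\phi(Y)\le\mathbb E\phi(Z)$ for all convex $\phi:\mathbb R\to\mathbb R$.

Hoeffding (1963) compared a sum of IID variables in $[0,1]$ with a binomial variable of the same mean. This comparison is attained, and it gives tail bounds with the optimal exponent
$$\operatorname{kl}(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}.$$
Bentkus (2004) used it to determine the worst tail probabilities within a constant factor. For U-statistics, Hoeffding's argument by disjoint blocks gives
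$$U_n\preceq\frac{\operatorname{Bin}(\lfloor n/m\rfloor,\theta)}{\lfloor n/m\rfloor}.\tag{1}$$

Later inequalities use the variance of the Hájek projection (Arcones, 1995; Giné et al., 2000; Maurer, 2019; Ritzwoller and Syrgkanis, 2026) or remove the floor (Wang et al., 2017; Ai et al., 2026). Following the work of Audibert et al. (2009) and Maurer and Pontil (2009) on means, Peel et al. (2010) and Nguyen (2019) obtained computable CIs by estimating a variance with a second U-statistic. Their intervals contain a term of order at least $m/n$, which is unavoidable for general kernels (Remark 1).

Many kernels of interest have more structure. Call $h$ **positive definite (PD)** if, for all fixed $x_3,\dots,x_m$, every Gram matrix of $(x,y)\mapsto h(x,y,x_3,\dots,x_m)$ is positive semidefinite. The Gaussian, Laplace and Jaccard kernels are examples of order two. The collision kernel $\mathbf 1\{x_1=\dots=x_m\}$ is an example of order $m$, and its mean determines Simpson's index and the Rényi entropies. In these problems $\theta$ is often much smaller than $1/n$. For collisions, Skórski (2026) recently proved concentration inequalities that are of optimal order uniformly in $m$.

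In this paper we identify the extremal statistic. Throughout, let
$$p=\theta^{1/m},\qquad K=B_1+\dots+B_n,\qquad T_n^*=\binom Km,$$
where the $B_i$ are IID Bernoulli($p$). This is the statistic $T_n$ of the product kernel on a coin. It is also the collision count when $F$ has a single atom, of mass $p$. For all $F$ and $n$, we prove the following.

- For every PD kernel of order two, $\mathbb Ee^{sT_n}\le\mathbb Ee^{sT_n^*}$ for all real $s$. Both tails obey binomial bounds with the exponent $n\operatorname{kl}(\cdot,p)$. The statements for the upper tail hold at every order (Theorem 1).
- For hierarchical kernels of every order, $T_n\preceq T_n^*$ (Theorem 2). This class contains the collision kernel, the minimum, and similarities defined by trees.

The sample therefore carries the information of $n$ tosses with bias $\theta^{1/m}$, whereas (1) credits it with $\lfloor n/m\rfloor$ tosses with bias $\theta$. For $m\ge3$, our lower tail bounds cover hierarchical kernels and the overlap kernels of Section 2.4, but not all PD kernels. We also do not prove the convex order for all PD kernels.

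Section 2 contains the comparisons, and Section 3 converts them into CIs. Section 4 discusses earlier work and the questions left open.

## 2 Main results

If $p\in\{0,1\}$, then $T_n$ and $T_n^*$ are almost surely the same constant. In the proofs we therefore assume that $0<p<1$.

### 2.1 Technical preliminaries

For a bounded measurable kernel $D$ of order two and finite signed measures $\mu,\nu$, put $D[\mu,\nu]=\iint D\,d\mu\,d\nu$.

**Lemma 1 (Cauchy–Schwarz).** *If $D$ is PD, then $D[\mu,\mu]\ge0$ and $D[\mu,\nu]^2\le D[\mu,\mu]D[\nu,\nu]$.*

*Proof.* Write $d\mu=a\,dG$, with $a$ bounded and $G$ a probability measure, and draw $Y_1,\dots,Y_N$ independently from $G$. The variable $N^{-2}\sum_{i,j}a(Y_i)a(Y_j)D(Y_i,Y_j)$ is nonnegative, and its mean tends to $D[\mu,\mu]$. The second claim holds for any nonnegative symmetric bilinear form. ∎

**Lemma 2 (Conditional means).** *Let $h$ be PD with values in $[0,1]$, and put $h_j(x_1,\dots,x_j)=\mathbb Eh(x_1,\dots,x_j,X_{j+1},\dots,X_m)$. Then $h_j\le p^{m-j}$ for $0\le j\le m$.*

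*Proof.* For $1\le j<m$, the kernel $(x,y)\mapsto h_{j+1}(x_1,\dots,x_{j-1},x,y)$ is an average of PD kernels. Lemma 1, applied to $\delta_{x_j}$ and $F$, gives
$$h_j(x_1,\dots,x_j)^2\le h_{j-1}(x_1,\dots,x_{j-1})\,h_{j+1}(x_1,\dots,x_j,x_j).$$
The positive sequence $b_j=\sup h_j$ is therefore log-convex. The claim follows from $b_0=p^m$ and $b_m\le1$. ∎

The next lemma is the key to the lower tail. It compares products over all pairs, although the two kernels need not be ordered pointwise.

**Lemma 3 (Product comparison).** *Let $H_0,H_1$ be bounded, nonnegative, symmetric measurable kernels of order two. If $D=H_1-H_0$ is PD, then*
$$\mathbb E\prod_{i<j}H_0(X_i,X_j)\le\mathbb E\prod_{i<j}H_1(X_i,X_j).$$

*Proof.* Let $H_t=H_0+tD$, which is nonnegative for $t\in[0,1]$. Given $X_3,\dots,X_n$, define $\mu_t(dx)=\prod_{j\ge3}H_t(x,X_j)F(dx)$. By symmetry, all pairs contribute equally to the derivative, so
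$$\frac d{dt}\mathbb E\prod_{i<j}H_t(X_i,X_j)=\binom n2\,\mathbb E\Big[D[\mu_t,\mu_t]\prod_{3\le i<j}H_t(X_i,X_j)\Big].$$
This is nonnegative by Lemma 1. ∎

### 2.2 Concentration for positive definite kernels

For $m=2$, one can bound $\sum_{i,j}h(X_i,X_j)$ from below by projecting the feature vectors onto their mean. Removing the diagonal then costs as much as $n$, which exceeds $2\mathbb ET_n$ when $\theta<1/n$. Lemma 3 lets us project without this cost.

**Proposition 1.** *Let $m=2$, let $h$ be PD with values in $[0,1]$, and suppose that $\theta>0$. Put $g=h_1/p$. For $0\le\tau\le1$,*
$$\mathbb E\prod_{i<j}\big(1-\tau h(X_i,X_j)\big)\le\mathbb E\prod_{i<j}\big(1-\tau g(X_i)g(X_j)\big)\le\mathbb E\prod_{i<j}(1-\tau B_iB_j).\tag{2}$$
*In particular, $\mathbb Ee^{-sT_n}\le\mathbb Ee^{-sT_n^*}$ for $s\ge0$.*

*Proof.* We have $\mathbb Eg(X_1)=p$, and $0\le g\le1$ by Lemma 2. For any finitely supported signed measure $\mu$, Lemma 1 gives
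$$\Big(\int g\,d\mu\Big)^2=\frac{h[\mu,F]^2}{h[F,F]}\le h[\mu,\mu].$$
Thus $h(x,y)-g(x)g(y)$ is PD. Lemma 3, with $H_0=1-\tau h$ and $H_1(x,y)=1-\tau g(x)g(y)$, proves the first inequality.

For $y_j\in[0,1]$, the function $f(z)=\prod_j(1-\tau zy_j)$ has a nonnegative second derivative on $[0,1]$. Hence $\mathbb Ef(g(X_i))\le(1-p)f(0)+pf(1)$. Replacing $g(X_i)$ by $B_i$, one index at a time, proves the second inequality.

Finally, take $\tau=1-e^{-s}$. Then $e^{-sz}\le1-\tau z$ on $[0,1]$, with equality at both endpoints. ∎

**Proposition 2.** *Let $h$ be PD of any order $m$, with values in $[0,1]$. For all integers $r,j\ge0$,*
$$\mathbb ET_n^r\le\mathbb E(T_n^*)^r\qquad\text{and}\qquad\mathbb EU_n^{j/m}\le\mathbb E(K/n)^j.$$

*Proof.* Fix $m$-sets $S_1,\dots,S_r$ with union $J$. Integrate out the variables of $S_r$ that occur in no earlier set, and apply Lemma 2. Repeating this for $S_{r-1},\dots,S_1$ gives
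$$\mathbb E\prod_{i=1}^rh(X_{S_i})\le p^{|J|}=\mathbb E\prod_{i\in J}B_i.\tag{3}$$
Summing over the sets proves the first claim.

For the second, write $j=rm+l$ with $0\le l<m$. By Jensen's inequality, Lemma 2, Maclaurin's inequality, and Jensen's inequality again,
$$
\begin{aligned}
\mathbb E\big[U_n^{l/m}\mid X_J\big]&\le\Big(\binom nm^{-1}\sum_{|S|=m}p^{|S\setminus J|}\Big)^{l/m}\le\Big(\frac{|J|+(n-|J|)p}{n}\Big)^l\\
&\le\mathbb E\big[(K/n)^l\mid B_i=1\text{ for all }i\in J\big].
\end{aligned}
$$
Multiply by $\prod_ih(X_{S_i})$, take expectations using (3), and average over $S_1,\dots,S_r$. We obtain
$$\mathbb EU_n^{j/m}\le\mathbb E\Big[\binom nm^{-r}\binom Km^r(K/n)^l\Big]\le\mathbb E(K/n)^j,$$
since $\binom Km/\binom nm\le(K/n)^m$. ∎

For real $k\ge m-1$, let $\binom km=k(k-1)\cdots(k-m+1)/m!$. The two propositions give our first theorem.

**Theorem 1.** *Let $X_1,\dots,X_n$ be IID, and let $h$ be PD with values in $[0,1]$.*

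*(a) For every $m$, we have $\mathbb Ee^{sT_n}\le\mathbb Ee^{sT_n^*}$ for $s\ge0$, and*
$$\Pr(U_n\ge a^m)\le\exp\{-n\operatorname{kl}(a,p)\},\qquad p\le a\le1.\tag{4}$$

*(b) For $m=2$, we have $\mathbb Ee^{sT_n}\le\mathbb Ee^{sT_n^*}$ for all real $s$, and for real $k$,*
$$\Pr\Big(T_n\le\binom k2\Big)\le\exp\{-n\operatorname{kl}(k/n,p)\},\qquad1\le k\le np.\tag{5}$$

*Proof.* Summing the moment inequalities of Proposition 2 gives, for $s\ge0$, both $\mathbb Ee^{sT_n}\le\mathbb Ee^{sT_n^*}$ and $\mathbb E\exp(snU_n^{1/m})\le\mathbb Ee^{sK}$. The Chernoff calculation for the binomial law then gives (4).

Proposition 1 supplies the negative exponents in (b). By convexity, $\binom K2\ge\binom k2+(k-\frac12)(K-k)$. For $s\ge0$, it follows that
$$\Pr\Big(T_n\le\binom k2\Big)\le e^{s\binom k2}\,\mathbb Ee^{-s\binom K2}\le\mathbb Ee^{-s(k-1/2)(K-k)}.$$
The infimum over $s$ is the right-hand side of (5). ∎

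### 2.3 Convex order for hierarchical kernels

A *product mixture* is a finite sum $\sum_t\pi_t\prod_{i=1}^mf_t(x_i)$, where $(\pi_t)$ is a probability vector and each $f_t$ is measurable with values in $[0,1]$. The **hierarchical** kernels of order $m$ form the smallest class that contains the product mixtures and is closed under three operations:

- *Lifts:* $w+(1-w)h$, where $0\le w\le1$.
- *Disjoint sums:* $\sum_j\mathbf 1\{x_1,\dots,x_m\in A_j\}h^{(j)}$, where $(A_j)$ is a finite measurable partition of $\mathbb X$.
- *Pointwise limits* of sequences.

All such kernels are PD. The collision kernel is a limit of disjoint sums of the constant $1$. In a finite rooted tree of height at most one, the depth of the last common ancestor of $m$ leaves is obtained by alternating lifts and disjoint sums.

If $y:\mathbb X\to[0,1]$ takes finitely many values, then $\min_iy(x_i)$ is obtained from the zero kernel by lifts and disjoint sums. Indeed, if $y$ is not constant and its smallest value is $w$, then
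$$\min_iy(x_i)=w+(1-w)\,\mathbf 1\{y(x_i)>w\text{ for all }i\}\min_i\frac{y(x_i)-w}{1-w},\tag{6}$$
and we can use induction on the number of values. Passing to a limit shows that $\min_ix_i$ and $1-\max_ix_i$ are hierarchical on $[0,1]$.

The comparison rests on two lemmas. In their proofs it suffices to consider convex $\phi$ with a continuous derivative. We use the following identity. If $N$ counts the successes in $n-1$ trials with success probability $a$, then
$$n\,\mathbb E\Big[\binom N{m-1}f(N)\Big]=\binom nm\,ma^{m-1}\,\mathbb Ef(N'+m-1),\tag{7}$$
where $N'$ counts the successes in $n-m$ trials. To see this, sum over the sets of $m-1$ trials that are required to succeed. The same argument applies when $f$ also depends on the count of a second cell.

**Lemma 4 (Merging).** *Let $N_1,N_2$ be the counts of two disjoint cells, with probabilities $a,b$, in $n$ independent trials. If $N\sim\operatorname{Bin}(n,(a^m+b^m)^{1/m})$, then*
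$$\binom{N_1}m+\binom{N_2}m\preceq\binom Nm.$$

*Proof.* Assume $a\ge b>0$, and let $\Phi(a,b)$ be the expectation of $\phi$ of the left-hand side. The derivative $\partial_a\Phi$ is $n$ times the expected change in $\phi$ when one trial is moved from outside both cells into the first cell. This move increases the argument by $\binom i{m-1}$ if the other trials put $i$ points in that cell. Hence (7) gives
$$\frac{\partial_a\Phi}{ma^{m-1}}=\binom nm\mathbb E\psi(N_1',N_2'),\qquad\frac{\partial_b\Phi}{mb^{m-1}}=\binom nm\mathbb E\psi(N_2',N_1').$$
Here $N_1',N_2'$ are the counts in $n-m$ trials, and
$$\psi(i,j)=\int_0^1\phi'\Big(\binom im+\binom jm+r_u(i)\Big)du,\qquad r_u(i)=\sum_{l=0}^{m-2}\binom{i+l}{m-1}+u\binom{i+m-1}{m-1}.$$

Both $r_u$ and $\phi'$ are nondecreasing, so $\psi(i,j)\ge\psi(j,i)$ for $i>j$. Since $a\ge b$, the probabilities $P_{ij}=\Pr(N_1'=i,N_2'=j)$ satisfy $P_{ij}\ge P_{ji}$ for $i>j$. Therefore
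$$\mathbb E\psi(N_1',N_2')-\mathbb E\psi(N_2',N_1')=\sum_{i>j}(P_{ij}-P_{ji})\big(\psi(i,j)-\psi(j,i)\big)\ge0.$$

Now follow the path $a_t=(a^m+t)^{1/m}$, $b_t=(b^m-t)^{1/m}$ for $0\le t\le b^m$. We have $a_t\ge b_t$, and $a_t+b_t$ is nonincreasing, so these remain valid cell probabilities. The preceding calculation shows that $\Phi(a_t,b_t)$ is nondecreasing. Comparing the endpoints proves the lemma. ∎

**Lemma 5 (Lifting).** *Let $w,q\in[0,1]$ and $r=(w+(1-w)q^m)^{1/m}$. If $N\sim\operatorname{Bin}(n,q)$ and $M\sim\operatorname{Bin}(n,r)$, then*
$$w\binom nm+(1-w)\binom Nm\preceq\binom Mm.$$

*Proof.* The case $r=1$ is trivial, so assume $r<1$. Put $t(j)=w\binom nm+(1-w)\binom jm$ and $\Phi(w,q)=\mathbb E\phi(t(N))$. Let $N'$ count the successes among the last $n-m$ trials, and set $A=\binom nm\mathbb E\phi'(t(N'+m-1))$.

Convexity gives $\phi(t(j+1))-\phi(t(j))\ge(1-w)\binom j{m-1}\phi'(t(j))$. By (7),
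$$\partial_q\Phi\ge(1-w)mq^{m-1}A.$$
Let $E$ be the event that the first $m$ trials include a failure. It is independent of $N'$, and it implies $N\le N'+m-1$. By symmetry,
$$\partial_w\Phi=\binom nm\mathbb E\big[\mathbf 1_E\,\phi'(t(N))\big]\le(1-q^m)A.$$

Increase $q$ to $r$ while holding $w+(1-w)q^m$ fixed. Along this curve $w=(r^m-q^m)/(1-q^m)$ decreases to zero, and so
$$\frac{d\Phi}{dq}\ge A\Big((1-w)mq^{m-1}+(1-q^m)\frac{dw}{dq}\Big)=0.$$
Hence $\Phi(w,q)\le\Phi(0,r)$. ∎

**Theorem 2.** *If $X_1,\dots,X_n$ are IID and $h$ is hierarchical, of any order $m$, then $T_n\preceq T_n^*$.*

*Proof.* Call a kernel *dominated* if the conclusion holds for all $F$ and $n$, both sides being zero when $n<m$. The zero kernel is dominated. Lifts preserve the property by Lemma 5, and pointwise limits preserve it by bounded convergence.

Consider a disjoint sum of dominated kernels, ignoring cells of probability zero. Let $q_j^m$ be the mean of $h^{(j)}$ under $F(\cdot\mid A_j)$. Given the cells of all the observations, $T_n$ is a sum of independent statistics, one for each cell. The convex order is preserved by independent sums and by mixtures, so
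$$T_n\preceq\sum_j\binom{N_j}m.$$
Here the $N_j$ count disjoint cells with probabilities $a_j=F(A_j)q_j$ in $n$ trials, and $\sum_ja_j^m=\theta$. Conditioning on $N_3,N_4,\dots$ rescales $a_1$ and $a_2$ by a common factor. Lemma 4 therefore replaces the first two cells by a single cell of probability $(a_1^m+a_2^m)^{1/m}$. Repeating this leaves one cell of probability $p$. Thus disjoint sums preserve the property, and the kernels (6) are dominated.

It remains to treat product mixtures. Label the components so that $p_t=\mathbb Ef_t(X_1)$ is nonincreasing, and let $V$ be uniform on $[0,1]$. For $c_t\ge0$, we claim that
$$Y=\sum_tc_tf_t(X_1)\ \preceq\ Y^*=\sum_tc_t\mathbf 1\{V\le p_t\}.\tag{8}$$
The means agree, so it suffices to compare $\mathbb E(\,\cdot\,-z)_+$ for $0\le z\le\sum_tc_t$. Write $z=\sum_{t<j}c_t+uc_j$ with $u\in[0,1]$. Then
$$(Y-z)_+\le(1-u)c_jf_j(X_1)+\sum_{t>j}c_tf_t(X_1),$$
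and the right-hand side has mean $\mathbb E(Y^*-z)_+$. This proves (8).

The statistic $T_n$ is affine in each vector $(f_t(X_i))_t$, with nonnegative coefficients. By (8), we may replace these vectors successively by $(\mathbf 1\{V_i\le p_t\})_t$, with independent uniform $V_i$, and increase $T_n$ in the convex order. The resulting kernel is $\min_iy(V_i)$, where $y(v)=\sum_t\pi_t\mathbf 1\{v\le p_t\}$. It has mean $\theta$ and is of the form (6), so it is dominated. ∎

The convex order determines the worst tail probabilities within a constant factor.

**Proposition 3.** *Let $h$ be hierarchical and let $k\le n$ be an integer. Then*
$$\Pr\Big(T_n\le\binom km\Big)\le e\Pr(K\le k)\qquad\text{if }k\ge m-1,\tag{9}$$
$$\Pr\Big(T_n\ge\binom km\Big)\le4\Pr(K\ge k)\qquad\text{if }k\ge np+2m-1.\tag{10}$$
*For $T_n=T_n^*$, both statements are equalities when the constants are replaced by one.*

*Proof.* Put $c_j=\binom jm$. If $k=n$, then (9) is trivial, and (10) follows from Theorem 2 with $\phi(t)=(t-c_{n-1})_+$. Assume $k<n$, and recall that both binomial tails are log-concave sequences.

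For $j\ge m-1$, the increments of $\log\Pr(K\le j)$ are nonnegative and nonincreasing, while those of $c_j$ are positive and nondecreasing. Thus $\log\Pr(K\le j)$ is concave as a function of $c_j$. Let $s>0$ be its slope between $c_k$ and $c_{k+1}$. Then $\Pr(T_n^*\le t)\le\Pr(K\le k)e^{s(t-c_k)}$ for all real $t$. With $c=c_k+1/s$, Theorem 2 gives
$$\Pr(T_n\le c_k)\le s\,\mathbb E(c-T_n^*)_+=s\int_{-\infty}^c\Pr(T_n^*\le t)\,dt\le e\Pr(K\le k).$$

For $j\ge m$, the increments of $\log c_j$ are positive and decreasing. It follows in the same way that $\log\Pr(K\ge j)$ is concave as a function of $\log c_j$. Let $-\beta$ be its slope between $j=k$ and $j=k+1$. Under the condition in (10),
$$\frac{\Pr(K\ge k+1)}{\Pr(K\ge k)}\le\frac{(n-k)p}{(k+1)(1-p)}\le\frac{np}{k+1}\le1-\frac{2m}{k+1}\le\Big(\frac{c_k}{c_{k+1}}\Big)^2,$$
so $\beta\ge2$. Concavity gives $\Pr(T_n^*\ge t)\le\Pr(K\ge k)(t/c_k)^{-\beta}$ for all $t>0$. With $c=c_k(1-1/\beta)$, we conclude that
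$$\Pr(T_n\ge c_k)\le\frac{\mathbb E(T_n^*-c)_+}{c_k-c}\le\Big(\frac\beta{\beta-1}\Big)^\beta\Pr(K\ge k)\le4\Pr(K\ge k).\qquad∎$$

### 2.4 Lower tails for overlap kernels

An **overlap** kernel has the form $h(x_1,\dots,x_m)=\nu(A(x_1)\cap\dots\cap A(x_m))$. Here $\nu$ is a $\sigma$-finite measure, $\nu(A(x))\le1$, and $\mathbf 1\{\omega\in A(x)\}$ is jointly measurable. These kernels are PD, so (4) applies. Examples include $(1-\max_ix_i+\min_ix_i)_+$ and the probability that $m$ points share a cell of a random finite partition. Their lower tails obey the binomial exponent after $m$ extra heads are added.

**Proposition 4.** *Let $h$ be an overlap kernel of any order $m$. For real $k\ge m-1$ with $k+m\le(n+m)p$,*
$$\Pr\Big(T_n\le\binom km\Big)\le\exp\Big\{-(n+m)\operatorname{kl}\Big(\frac{k+m}{n+m},p\Big)\Big\}.$$

*Proof.* Extend the sample to an infinite IID sequence, and define $\kappa_n\ge m-1$ by $\binom{\kappa_n}m=T_n$. Define $\gamma$ on $[0,\infty)$ by $\gamma\big(\binom\kappa m\big)=\binom\kappa{m-1}$ for $\kappa\ge m-1$. This function is positive, increasing and concave, because
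$$\frac m{\gamma'\big(\binom\kappa m\big)}=\kappa-m+1+\Big(\sum_{i=0}^{m-2}\frac1{\kappa-i}\Big)^{-1}$$
is positive and increasing in $\kappa$.

Let $N(\omega)$ count the indices $i\le n$ with $\omega\in A(X_i)$, so that $T_n=\int\binom Nm\,d\nu$. Since $\nu(A(X_{n+1}))\le1$ and $\gamma(0)\ge0$, Jensen's inequality gives
$$T_{n+1}-T_n=\int_{A(X_{n+1})}\binom N{m-1}d\nu\le\int_{A(X_{n+1})}\gamma\Big(\binom Nm\Big)d\nu\le\gamma(T_n).$$
By Pascal's rule, $\kappa_{n+1}\le\kappa_n+1$. Independence and symmetry now give
$$
\begin{aligned}
\theta\Pr(\kappa_n\le k)&\le\mathbb E\big[h(X_{n+1},\dots,X_{n+m})\mathbf 1\{\kappa_{n+m}\le k+m\}\big]\\
&=\mathbb E\big[U_{n+m}\mathbf 1\{\kappa_{n+m}\le k+m\}\big]\le\frac{\binom{k+m}m}{\binom{n+m}m}\Pr(\kappa_{n+m}\le k+m).
\end{aligned}
$$
After $r$ iterations,
$$\Pr(\kappa_n\le k)\le\exp\Big\{-\sum_{l=1}^{rm}f(l)\Big\},\qquad f(y)=\log\frac{(n+y)p}{k+y}.$$
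The function $f$ is decreasing and vanishes at some $y_0\ge m$. Take $r=\lfloor y_0/m\rfloor$. For $l\le rm$ we have $f(l)\ge\max\{f,0\}$ on $[l+m-1,l+m]$, and these intervals cover $[m,y_0]$. Hence the sum is at least $\int_m^{y_0}f$. This is the stated exponent, since $(n+y)\operatorname{kl}\big(\frac{k+y}{n+y},p\big)$ has derivative $-f(y)$ and vanishes at $y_0$. ∎

## 3 Empirical confidence intervals based on the binomial comparisons

The preceding bounds involve no unknown quantity other than $p=\theta^{1/m}$, so they can be inverted without estimating a variance. Fix $\delta\in(0,1)$ and put $\ell=\log(1/\delta)$. The Clopper–Pearson limits are
$$\overline p(k,\delta)=\sup\{q:\Pr(\operatorname{Bin}(n,q)\le k)\ge\delta\},\qquad\underline p(k,\delta)=\inf\{q:\Pr(\operatorname{Bin}(n,q)\ge k)\ge\delta\}.$$
Let $\kappa\in[m-1,n]$ solve $\binom\kappa m=T_n$, and put $a=U_n^{1/m}$ and $b=\kappa/n$.

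**Theorem 3.** *Let $X_1,\dots,X_n$ be IID, and let $h$ be PD with values in $[0,1]$. Each of (11)–(14) holds with probability at least $1-\delta$, under the condition that precedes it.*

*For every $m$,*
$$p\ge\inf\{q\in[0,a]:n\operatorname{kl}(a,q)\le\ell\}\ge a-\sqrt{2a\ell/n}.\tag{11}$$
*If $m=2$, then*
$$p\le\sup\{q\in[b,1]:n\operatorname{kl}(b,q)\le\ell\}\le b+\sqrt{2b\ell/n}+2\ell/n.\tag{12}$$
*If $h$ is hierarchical, then*
$$p\le\overline p(\lceil\kappa\rceil,\delta/e),\tag{13}$$
$$p\ge\min\Big\{\underline p(\lfloor\kappa\rfloor,\delta/4),\ \frac{\lfloor\kappa\rfloor-2m+1}n\Big\}.\tag{14}$$

*Proof.* The first inequality in (11) fails only if $a>p$ and $n\operatorname{kl}(a,p)>\ell$. If this can happen, it implies $a>a_0$, where $a_0>p$ solves $n\operatorname{kl}(a_0,p)=\ell$. By (4), its probability is at most $\delta$. The same argument derives the first inequality in (12) from (5). The closed forms follow from $\operatorname{kl}(u,v)\ge(u-v)^2/(2\max\{u,v\})$.

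If (13) can fail, let $k$ be the largest integer with $k\ge m-1$ and $\Pr(K\le k)<\delta/e$. Failure implies $T_n\le\binom km$, and (9) applies. If (14) can fail, let $k$ be the smallest integer with $k>np+2m-1$ and $\Pr(K\ge k)<\delta/4$. Failure implies $T_n\ge\binom km$, and (10) applies. ∎

For $m=2$ we have $b\le\sqrt{U_n}+1/n$. If $\ell\ge1$, then (11) and (12) give a CI for $\theta$ of level $1-2\delta$ whose length is at most an absolute constant times
$$U_n^{3/4}\sqrt{\ell/n}+(\ell/n)^2.\tag{15}$$

The upper limits leave little room for improvement.

**Proposition 5.** *Let $h$ be the collision kernel of order $m$ on $\mathbb R$. Let $\Lambda$ be a nondecreasing function such that $\Pr(\theta\le\Lambda(T_n))\ge1-\delta$ for every $F$. Then, for all integers $k$ with $m-1\le k\le n$,*
$$\Lambda\Big(\binom km\Big)\ge\overline p(k,\delta)^m.$$

*Proof.* Otherwise, choose $q<\overline p(k,\delta)$ with $q^m>\Lambda\big(\binom km\big)$. Let $F$ have an atom of mass $q$ and no other atoms. The limit fails whenever at most $k$ observations fall on the atom, and this event has probability greater than $\delta$. ∎

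Thus, whenever $\kappa$ is an integer, (13) is at least as tight as every valid monotone limit with error probability $\delta/e$.

The same conclusion holds for (12) with $\delta/\sqrt{8\kappa}$ in place of $\delta/e$. This follows from the bound $\Pr(\operatorname{Bin}(n,q)=k)\ge(8k)^{-1/2}e^{-n\operatorname{kl}(k/n,q)}$, valid for $1\le k\le n$ (Ash, 1965, Lemma 4.7.1).

## 4 Concluding remarks

**Remark 1.** Positive definiteness cannot be dropped. For $h=\max_ix_i$ on $\{0,1\}$, all kernel evaluations vanish with probability $(1-\theta)^{n/m}$. Consider a nonrandomized upper limit that uses only the evaluations and is valid for all kernels in $[0,1]$. On this event it must be at least $1-\delta^{m/n}$.

For example, take $m=2$, $n=1000$, $\delta=0.05$ and $U_n=0$. Both limits in Theorem 1 of Nguyen (2019) exceed $0.03$, and no limit of the general kind just described can be below $0.0059$. For PD kernels, (12) gives $\theta\le3.3\times10^{-5}$, while Proposition 5 excludes values below $2.2\times10^{-5}$.

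Nonnegativity is also needed. The PD kernel $xy$ on fair signs has $\theta=0$, but its U-statistic is not constant.

**Remark 2.** For $m=2$, the order of (15) can also be obtained, with unspecified constants, by combining Lemma 2 with Bernstein's inequality and the inequality of Giné et al. (2000). Backurs et al. (2021) used a variance bound of the corresponding order to estimate sums of kernel matrices. Neither argument yields the exact comparison or the optimal exponent of Theorem 1. The counting step (3) follows the moment method of Janson et al. (2004).

**Remark 3.** The interpolation in Lemma 3 is modelled on Gaussian comparison arguments (Slepian, 1962). The products in (2) are partition functions of antiferromagnetic models on the complete graph. Lee et al. (2025) established log-concavity properties of such partition functions, and their work suggested (2), although our proof does not use it. At $\tau=1$, (2) gives $\Pr(T_n=0)\le\Pr(K\le1)$. For the collision kernel, bounds on this probability in terms of $\theta$ were studied by Wiener (2005).

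**Remark 4.** The closest work on collision counts is Skórski (2026), who applies self-bounding inequalities to a normalized and regularized count. Theorem 2 identifies the extremal law, and Proposition 3 loses a constant in the probability rather than in the exponent. The proof of Lemma 4 also shows that, for finitely many atoms with masses $a_j$, the expectation $\mathbb E\phi(T_n)$ is Schur-convex in $(a_j^m)$.

The pairing of $(i,j)$ with $(j,i)$ is a standard majorization device (Marshall et al., 2011), and (8) is the usual comonotone bound. The passage from convex order to tails follows Pinelis (1998) and Bentkus (2004). The iteration in Proposition 4 is in the spirit of Arratia and Baxendale (2015).

**Remark 5.** Our limits are designed for the worst distribution with a given $\theta$. When the variance of the Hájek projection is far below its largest possible value, intervals that estimate this variance can be shorter. The first inequality in (2) retains the full law of that projection.

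**Remark 6.** We do not know whether $T_n\preceq T_n^*$ holds for every PD kernel with values in $[0,1]$, even when $m=2$. For $m\ge3$, we also do not know whether the Laplace transform comparison of Proposition 1 holds for all such kernels.
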